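# ON SOLVING ARBITRARILY SINGULAR SYSTEMS OF ANALYTIC EQUATIONS AT A SUPERLINEAR RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a single method that solves real analytic systems $f(x)=0$ with R-order greater than one, with no assumption on the rank of the Jacobian matrix, the multiplicity of the solution, or the dimension of the solution set. It converges in this way from almost every starting point sufficiently near a zero. When restarted from an enumeration of starting points, it does so for every analytic system that has a zero. Only $f$ and its first derivatives need be evaluated. After finitely much preliminary work, each step consists of one linear prediction and one regularized Newton correction in the original unknowns.

The order depends on the system, and we prove that it must: no deterministic method that evaluates derivatives of bounded order attains a fixed order greater than one on all analytic systems, even those with two unknowns and a single zero. Our results are asymptotic and assume exact arithmetic.

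## Contents

1. Introduction
2. Notation and Background
3. Singular Values of the Regularized System
4. Finding the Asymptote
5. Dependence of the Order on the System
6. Practical Implications

References

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ have Jacobian matrix $J$, and suppose we seek a zero at which $J$ may be singular. For $m=n$, Gay [1976] replaced $J^{-1}$ by a continuous matrix function $\hat J^+$ obtained by altering the small singular values, such as $(J^TJ+\varepsilon^2I/4)^{-1}J^T$. Under the nondegeneracy condition

$$(1)\qquad f^TJ\hat J^+f\ \ge\ \theta\|f\|^2,\qquad \theta>0,$$

he proved that solutions of $x'=-\hat J^+f$ tend to a zero. He also proved a linear convergence theorem for the iteration $x\leftarrow x-\hat J^+f$. He observed that (1) is restrictive, and that one would like to locate the asymptote without tracing the whole curve.

The difficulty already appears for $f(x)=x^2$. Here (1) fails, and the iteration has errors of size $k^{-1/2}$. No modification with $0\le\sigma\hat\sigma^+\le1$ does better than to halve the error. The underlying question is whether *every* singular system can be solved rapidly from $f$ and $J$, without first identifying its singularity.

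We answer this question for real analytic $f$. Say that $x_k\to x^*$ *with order $\rho>1$* if there are $c,C>0$ such that

$$(2)\qquad \|x_k-x^*\|\le C\exp(-c\rho^k).$$

Theorem (20) shows that one method achieves (2), for some $\rho>1$, from almost every point near any zero of any analytic system. With an enumeration of starting points, it achieves (2) whenever a zero exists. Corollary (21) gives the corresponding result for critical points of analytic functions with bounded level sets. Theorem (22) shows that no deterministic method can make $\rho$ independent of $f$. Some hypothesis beyond smoothness is needed, since bisection is nearly optimal for $C^\infty$ equations [Sikorski & Trojan, 1990].

Earlier superlinear results either restrict the singularity or use more information about it.

- Accelerations of Newton's method assume regularity conditions on higher derivatives; see [Griewank, 1985].
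- The Levenberg–Marquardt method converges quadratically under a local error bound [Yamashita & Fukushima, 2001], which excludes $x^2$. Hölder error bounds give superlinear convergence for a restricted range of exponents [Ahookhosh et al., 2019], [Lee & Wright, 2026].
- Deflation restores quadratic convergence by determining ranks and forming new equations from derivatives whose order depends on the singularity. See [Lecerf, 2002], [Leykin, Verschelde & Zhao, 2006] and [Giusti & Yakoubsohn, 2020] for isolated zeros, and [Hauenstein & Wampler, 2013] for nonisolated zeros of polynomials.
- Closest to our work are homotopy "endgames". Morgan, Sommese and Wampler [1992] estimate a singular endpoint from the fractional power series of a path. Karapetyants, Kolmogorov and Zapata [2026] give a superlinear endgame for polynomial systems of corank one.

We take the use of fractional power series from this last line of work. Our path is the Tikhonov path, used iteratively by Bakushinskii [1992], with a generic center as in [Chow, Mallet-Paret & Yorke, 1978]. Two facts allow us to treat all singularities alike. First, for almost every center, a regularization of size $\mu$ keeps every singular value along the path above a constant times $\mu$. Second, the path can be predicted accurately without knowing the exponents in its expansion.

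Section 2 collects the theorems we quote. Sections 3 and 4 establish these two facts and the convergence theorem. Section 5 proves the lower bound, and Section 6 considers costs and limitations.

## 2. Notation and Background

Vector norms are Euclidean, and matrix norms are the induced ones. We write $\sigma_{\min}(A)$ for the least singular value of a square matrix, and $\bar B(a,r)$ for a closed ball. A *cube* is a set $[-R,R]^n$. "Analytic" means real analytic.

The *definable* sets form the smallest class that contains the semialgebraic sets and the graphs of analytic functions restricted to cubes, and that is closed under finite unions, complements, products and projections. Thus a set described from definable sets by finitely many quantifiers over $\mathbb R$ is definable. Definable sets are measurable. For the following facts see [van den Dries, 1986] and [van den Dries & Miller, 1996].

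**(3) Theorem**

(a) If $S\subset\mathbb R^k\times\mathbb R^l$ is definable, then the number of connected components of $\{x:(w,x)\in S\}$ is bounded independently of $w$. In particular, a definable subset of $\mathbb R$ is a finite union of points and intervals.

(b) If $y:(0,\mu_0)\to\mathbb R^n$ is bounded and has a definable graph, then $y(\mu)=Y(\mu^{1/q})$ for small $\mu$, where $q$ is a positive integer and $Y$ is analytic at $0$. ■

We also need the gradient inequality of Łojasiewicz [1965].

**(4) Theorem** If $\phi\ge0$ is analytic and $\phi(\bar x)=0$, then there are $\kappa>0$ and $\beta\in(0,1)$ such that, near $\bar x$,

$$(5)\qquad \|\nabla\phi(x)\|\ge\kappa\,\phi(x)^{1-\beta}.\qquad\blacksquare$$

Finally, we use this consequence of the Kantorovich theorem [Ortega & Rheinboldt, 1970].

**(6) Theorem** Suppose that $\|G'(x)^{-1}\|\le b$, that $G'$ has Lipschitz constant $\gamma$ on $\bar B(x,2b\|G(x)\|)$, and that $b^2\gamma\|G(x)\|\le\frac12$. Then $G$ has a zero in this ball. ■

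## 3. Singular Values of the Regularized System

In this section and the next, $\phi:\mathbb R^n\to\mathbb R$ is analytic and bounded below, and $g=\nabla\phi$. For a system of equations we take $\phi=\frac12\|f\|^2$, so that $g=J^Tf$. Given a *center* $a\in\mathbb R^n$, put

$$(7)\qquad \phi_t(x)=\phi(x)+\tfrac12e^{-t}\|x-a\|^2,\qquad G_t(x)=g(x)+e^{-t}(x-a),\qquad A_t(x)=g'(x)+e^{-t}I.$$

Thus $G_t=\nabla\phi_t$ and $A_t=G_t'$. Since $g'$ may be indefinite, adding $e^{-t}I$ need not make it nonsingular. We shall show that it almost always does so at the points that matter.

Call $a$ *regular* for a cube $Q$ if there is $\eta>0$ such that, for all sufficiently large $t$ and all $x\in Q$,

$$(8)\qquad \|G_t(x)\|\le\eta e^{-t}\quad\Longrightarrow\quad\sigma_{\min}(A_t(x))\ge\eta e^{-t}.$$

This property will take the place of (1). The next theorem is related to the quantitative Sard theorems of Yomdin [1983] and of Kurdyka, Orro and Simon [2000].

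**(9) Theorem** For each cube $Q$, the regular centers form an open set whose complement has measure zero.

*Proof.* Put $\mu=e^{-t}$ and $P_\mu(x)=x+g(x)/\mu$. Then (8) reads

$$\|P_\mu(x)-a\|\le\eta\quad\Longrightarrow\quad\sigma_{\min}(P_\mu'(x))\ge\eta.$$

Openness follows on halving $\eta$. Enlarging $Q=[-R,R]^n$ can only shrink the set of regular centers. It therefore suffices to show that almost every $a\in[-R+1,R-1]^n$ is regular.

For $\mu>0$ and $0<\eta<1$, let

$$X=\{x\in Q:\ P_\mu(x)\in Q,\ \sigma_{\min}(P_\mu'(x))\le\eta\},\qquad S_0(\mu,\eta)=P_\mu(X).$$

Every square matrix satisfies $|\det A|=\sigma_{\min}(A)\,\|\operatorname{adj}A\|$. Up to sign, the entries of $\operatorname{adj}P_\mu'$ are the Jacobian determinants of the maps $P_\mu^{ij}$ obtained by replacing the $j$th component of $P_\mu$ by $x_i$. Hence

$$\operatorname{vol}S_0\le\int_X|\det P_\mu'|\le\eta\sum_{i,j}\int_X|\det (P_\mu^{ij})'|.$$

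Each $P^{ij}_\mu$ maps $X$ into $Q$. A point at which its Jacobian is nonsingular is isolated in its fiber. By (3a), each fiber has at most $M$ such points in $Q$, with $M$ independent of $\mu$. The area formula now gives

$$\operatorname{vol}S_0\le\eta\,n^2M\operatorname{vol}Q.$$

Next let $S_i=S_{i-1}+[-\eta,\eta]e_i$ for $1\le i\le n$, where $e_i$ is the $i$th coordinate vector. These sets are definable jointly with $\mu$ and $\eta$. So a line parallel to $e_i$ meets $S_{i-1}$ in at most $M'$ points and intervals, with $M'$ independent of $\mu$, $\eta$ and the line. By Fubini's theorem,

$$\operatorname{vol}S_i\le\operatorname{vol}S_{i-1}+2M'\eta\,(2R+2)^{n-1}.$$

Thus $\operatorname{vol}S_n(\mu,\eta)\le C\eta$, with $C$ independent of $\mu$ and $\eta$.

Suppose $a\in[-R+1,R-1]^n$ is not regular. Then for each $\eta$ we have $a\in S_n(\mu,\eta)$ for arbitrarily small $\mu$. By (3a), this holds for all sufficiently small $\mu$. So $a$ lies in $\liminf_k S_n(1/k,\eta)$, which has measure at most $C\eta$ by Fatou's lemma. Let $\eta\to0$. ■

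By a *branch* we mean a solution of $G_t(y(t))=0$ that is given, for large $t$, by a convergent series

$$(10)\qquad y(t)=\sum_{k\ge0}b_k\,e^{-kt/q}.$$

The least possible positive integer $q$ is its *index*. Its limit $b_0$ is a critical point of $\phi$.

**(11) Lemma** Let $K$ be a compact subset of the interior of $Q$, and let $a$ be regular for $Q$. Then only finitely many branches have their limit in $K$. Moreover, there is $C$ such that, for all large $t$:

(a) each of these branches satisfies $\|A_t(y(t))^{-1}\|\le Ce^t$;

(b) if $x\in K$ and $\|G_t(x)\|\le e^{-3t}$, then $\|x-y(t)\|\le Ce^{-2t}$ for one of these branches.

*Proof.* For large $t$, the zeros of $G_t$ in $Q$ are nonsingular by (8), and hence finite in number. By (3a), their number is constant for small $\mu=e^{-t}$. Listing them in lexicographic order gives bounded definable functions of $\mu$, which are branches by (3b). A branch with limit in $K$ eventually lies in $Q$, so it is one of these. Part (a) follows from (8).

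For (b), apply (8) at $x$ and take $b=e^t/\eta$ in Theorem (6). If $\gamma$ is a Lipschitz constant for $g'$ on $Q$, then $b^2\gamma\|G_t(x)\|\le\gamma e^{-t}/\eta^2$, which tends to zero. So $G_t$ has a zero in $Q$ within $2e^{-2t}/\eta$ of $x$. This zero lies on one of the listed branches. Those with limit outside $K$ eventually stay a fixed distance from $K$, and are therefore excluded. ■

## 4. Finding the Asymptote

At equally spaced values of $t$, a truncation of (10) satisfies a linear recurrence. We fit such a recurrence to computed points. This idea goes back to Prony and underlies the extrapolation method of Cabay and Jackson [1976]. A regularized fit was used by Scieur, d'Aspremont and Bach [2016].

Given $x_0,\dots,x_{2p-1}\in\mathbb R^n$ and $\delta>0$, let $c\in\mathbb R^p$ minimize

$$(12)\qquad \sum_{i=0}^{p-1}\Big\|x_{i+p}-\sum_{l=0}^{p-1}c_lx_{i+l}\Big\|^2+\delta^2\|c\|^2,$$

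and set

$$\operatorname{Pred}(x_0,\dots,x_{2p-1};\delta)=\sum_{l=0}^{p-1}c_lx_{p+l}.$$

Computing $c$ amounts to applying Gay's modified pseudoinverse, with $\hat\sigma^+=\sigma/(\sigma^2+\delta^2)$, to a block Hankel matrix. The following estimate does not depend on the conditioning of that matrix.

**(13) Lemma** Let $z_i=\sum_{k=1}^p\omega_k^i\,d_k$, with $0<\omega_k\le1$ and $d_k\in\mathbb R^n$. If $C\ge1$ and $\|x_i-z_i\|\le C\delta$ for $0\le i<2p$, then

$$\|\operatorname{Pred}(x_0,\dots,x_{2p-1};\delta)-z_{2p}\|\le3\cdot8^pC^2\delta.$$

*Proof.* Write $\prod_k(\zeta-\omega_k)=\zeta^p-\sum_lc_l^*\zeta^l$. Then $1+\sum_l|c_l^*|\le2^p$ and $z_{i+p}=\sum_lc_l^*z_{i+l}$. The value of (12) at $c^*$ is therefore at most

$$p4^pC^2\delta^2+4^p\delta^2\le M^2\delta^2,\qquad M=2^{p+1}\sqrt p\,C.$$

Hence the minimizer has $\|c\|\le M$, and each of its residuals in (12) has norm at most $M\delta$.

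Put $r_i=z_{i+p}-\sum_lc_lz_{i+l}$. For $i<p$,

$$\|r_i\|\le M\delta+(1+\sqrt p\,M)C\delta\le3\sqrt p\,MC\delta.$$

The sequence $r_i$ is a combination of the same powers $\omega_k^i$ as $z_i$. So $r_p=\sum_lc_l^*r_l$, and $\|r_p\|\le(2^p-1)\,3\sqrt p\,MC\delta$.

The prediction error equals $-r_p+\sum_lc_l(x_{p+l}-z_{p+l})$. Its norm is at most $2^p\cdot3\sqrt p\,MC\delta=6p\,4^pC^2\delta$. Since $2p\le2^p$, the lemma follows. ■

We can now describe the method. Fix a target level $\ell$, which is $0$ for a system of equations. A *run* has a center $a$, an integer depth $p\ge1$, and an initial time $T\ge1$. It proceeds as follows.

**Descent.** Starting at $u=a$, replace $u$ by $u'=u-\lambda G_T(u)$ until $\|G_T(u)\|\le e^{-3T}$. Here $\lambda$ is the first of $1,\frac12,\frac14,\dots$ for which

$$(14)\qquad \phi_T(u)-\phi_T(u')\ge\tfrac14\|G_T(u)\|\,\|u'-u\|.$$

Then set $t=T$ and $h=e^{-2T}/(16p)$, and put $x(T-ih)=u$ for $0\le i<2p$.

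**Step.** Replace $t$ by $t+h$, and compute

$$(15a)\qquad \hat x=\operatorname{Pred}\big(x(t-2ph),\dots,x(t-h);\,e^{-7t/4}\big),$$

$$(15b)\qquad x(t)=\hat x-B^{-1}G_t(\hat x).$$

Here $B$ is either $A_t(\hat x)$ or its forward difference approximation with increment $e^{-2t}$. With the second choice, only $f$ and $J$ are evaluated. Abandon the run unless $B$ is nonsingular and

$$(16)\qquad \|G_t(x(t))\|\le e^{-3t},\qquad\|x(t)-x(t-h)\|\le e^{-t/p},\qquad\phi(x(t))\le\ell+e^{-t}.$$

**Repetition.** Repeat the step indefinitely, doubling $h$ after every $16p$ steps.

The *method* performs runs with parameters $(a_j,p_j,T_j)$, $j=1,2,\dots$, beginning each when the preceding one is abandoned. We always require $p_j/T_j\to0$, so that $T_j\to\infty$. One possible choice is $p_j=j$, $T_j=j^2$.

The descent always ends. Indeed, $\phi_T$ has compact level sets, so the accepted values of $\lambda$ are bounded away from zero, and (14) bounds $\sum\|G_T(u)\|^2$.

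The points required in (15a) are always available, since after a doubling we need only every second one of the last $4p$ points. A group of $16p$ steps of size $h$ begins at $t=T-e^{-2T}+16ph\ge16ph$. Consequently all the times used in (15a) are at least $7t/8$.

**(17) Lemma** If a run of depth $p$ is never abandoned, then its successive points converge with order $2^{1/(16p)}$ to a critical point $x^*$ with $\phi(x^*)\le\ell$.

*Proof.* Let $\rho=2^{1/(16p)}$. Since $t\ge16ph$, the $k$th step has $t/p\ge c\rho^k$ for some $c>0$. By (16), its length is at most $\exp(-c\rho^k)$. Summing over the later steps gives (2). The other two tests in (16) give $g(x^*)=0$ and $\phi(x^*)\le\ell$. ■

It remains to show that some run survives.

**(18) Theorem** Let $K$ be a compact subset of the interior of a cube $Q$, and let $a$ be regular for $Q$. Assume that:

(i) for every $T\ge1$, the descent with center $a$ ends in $K$;

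(ii) $\phi\le\ell$ at every critical point in $K$.

Let $q$ be the largest index of a branch with limit in $K$. If $a_j=a$ and $p_j\ge2q$ for infinitely many $j$, then some run is never abandoned.

*Proof.* We show that a run with center $a$ and depth $p\ge2q$ survives if $T$ is large enough and $8^p\le e^{T/8}$. This suffices because $p_j/T_j\to0$. All constants below are independent of $p$, $T$ and $t$. They can be chosen common to the finitely many branches in Lemma (11).

By (i) and Lemma (11), the descent ends within $O(e^{-2T})$ of $y(T)$ for one of these branches $y$. By (10), $y'(t)=O(e^{-t/q})$. The $2p$ initial times lie within $e^{-2T}$ of $T$. Hence there is a constant $C_1$ such that

$$\|x(s)-y(s)\|\le C_1e^{-2s}$$

at each initial time $s$. We prove by induction that this bound persists and that every step passes its tests.

*The prediction.* Let $z(s)$ be the sum of those terms of (10) whose decay rates are less than $2$. There are at most $2q\le p$ of them, and $y(s)-z(s)=O(e^{-2s})$. The times used in (15a) are at least $7t/8$, so the data differ from the values of $z$ by $O(e^{-7t/4})$. Lemma (13), with zero terms added if necessary, gives

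$$\hat x-y(t)=O(8^pe^{-7t/4})=O(e^{-13t/8}).$$

*The correction.* Either choice of $B$ satisfies $B-A_t(\hat x)=O(e^{-2t})$. Thus $B-A_t(y(t))=O(e^{-13t/8})$. By Lemma (11a), $B$ is nonsingular and $\|B^{-1}\|=O(e^t)$ when $T$ is large. Taylor's theorem gives

$$G_t(\hat x)=B(\hat x-y(t))+O(e^{-13t/4}).$$

Hence $x(t)-y(t)=O(e^{-9t/4})$. For large $T$ this is at most $C_1e^{-2t}$, as required.

*The tests.* We have $G_t(\hat x)+B(x(t)-\hat x)=0$ and $x(t)-\hat x=O(e^{-13t/8})$. A second use of Taylor's theorem gives $G_t(x(t))=O(e^{-13t/4})$. So the first test holds for large $T$.

Both $x(t)$ and $x(t-h)$ lie within $O(e^{-7t/(8q)})$ of the limit $b_0$. For large $T$ their distance is therefore at most $e^{-t/(2q)}\le e^{-t/p}$. This is the second test.

Finally, $g(y(s))=-e^{-s}(y(s)-a)$, so

$$\phi(y(t))-\phi(b_0)=\int_t^\infty e^{-s}(y(s)-a)^Ty'(s)\,ds=O(e^{-t-t/q}).$$

By (ii), $\phi(b_0)\le\ell$. Since $\phi(x(t))-\phi(y(t))=O(e^{-2t})$, the third test also holds for large $T$. ■

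Near a zero, assumption (i) holds even when the zero set is unbounded. The proof adapts the length estimate of Łojasiewicz, in the discrete form given by Absil, Mahony and Andrews [2005], so that it is uniform in $T$.

**(19) Lemma** Let $\phi\ge0$ satisfy (5) on $\bar B(a,r)$, where $r>0$ and $r\ge16\,\phi(a)^\beta/(\beta\kappa)$. Then, for every $T$, the descent with center $a$ remains in $\bar B(a,r)$.

*Proof.* Put $\mu=e^{-T}$ and $V=\phi_T(u)$. The values $V$ decrease from $\phi(a)$. Once $V\le\mu r^2/2$, the current point and all later ones lie in $\bar B(a,r)$, because $\phi\ge0$.

We show by induction that all earlier points lie in $\bar B(a,r/2)$. Suppose $V>\mu r^2/2$ and $\|u-a\|\le r/2$. Then $\phi(u)\ge3V/4$ and $\mu\|u-a\|\le V/r$. Therefore

$$\|G_T(u)\|\ge\Big(\frac{3\kappa}4-\frac{V^\beta}{r}\Big)V^{1-\beta}\ge\frac\kappa2V^{1-\beta}.$$

Write $V'=\phi_T(u')$. By (14) and concavity,

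$$\|u'-u\|\le\frac8\kappa V^{\beta-1}(V-V')\le\frac8{\beta\kappa}\big(V^\beta-V'^{\,\beta}\big).$$

These bounds sum to at most $8\phi(a)^\beta/(\beta\kappa)\le r/2$, which completes the induction. ■

The main theorem follows.

**(20) Theorem** Let $f:\mathbb R^n\to\mathbb R^m$ be analytic. Apply the method with $\phi=\frac12\|f\|^2$, $\ell=0$, $p_j\to\infty$ and $p_j/T_j\to0$. In each of the following cases, only finitely many runs are abandoned, and the final run converges to a zero of $f$ with order greater than one.

(a) All centers equal $a$, where $a$ lies in a sufficiently small neighborhood of a zero $\bar x$ and outside a closed set of measure zero. No condition is imposed on $\bar x$.

(b) Inequality (5) holds on all of $\mathbb R^n$, and all centers equal $a$, where $a$ is any point outside a set of measure zero.

(c) The system has a zero, and the sequence $a_j$ takes every value in $\mathbb Q^n$ infinitely often.

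*Proof.* (a) By Theorem (4), inequality (5) holds on some ball $K=\bar B(\bar x,2r)$. Every critical point in $K$ is then a zero of $f$. Let

$$U=\{a:\ \|a-\bar x\|<r,\ \ 16\,\phi(a)^\beta<\beta\kappa r\}.$$

This is an open neighborhood of $\bar x$. For $a\in U$, every descent ends in $K$ by Lemma (19). Choose a cube $Q$ containing $K$ in its interior. By Theorem (9), the centers that are not regular for $Q$ form a closed null set. For all other $a\in U$, apply Theorem (18) and Lemma (17).

(b) Almost every $a$ is regular for all cubes, since it suffices to consider integer $R$. Take $K=\bar B(a,r)$, with $r$ as in Lemma (19), and argue as in (a).

(c) The centers allowed in (a) form a nonempty open set, which contains a rational point. Theorem (18) applies to that point, and Lemma (17) applies to whichever run survives. ■

Case (b) includes the analytic systems satisfying Gay's condition (1). Each of his three choices of $\hat J^+$ has $\hat\sigma^+\le4\sigma/\varepsilon^2$. So (1) implies $\|J^Tf\|^2\ge\frac14\theta\varepsilon^2\|f\|^2$, which is (5) with $\beta=\frac12$.

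An inequality $c(x)\ge0$ can be written as $c(x)-s^2=0$. Theorem (20) therefore also applies to analytic systems of equations and inequalities, including complementarity problems, with no constraint qualification. For unconstrained minimization we have:

**(21) Corollary** Let $\phi:\mathbb R^n\to\mathbb R$ be analytic. For almost every $a$ such that $\{x:\phi(x)\le\phi(a)\}$ is bounded, the method with $a_j=a$, $\ell=\phi(a)$, $p_j\to\infty$ and $p_j/T_j\to0$ converges with order greater than one to a critical point in this set.

*Proof.* Take this set as $K$. The descent remains in $K$ because $\phi\le\phi_T$ and $\phi_T(a)=\phi(a)$. Apply Theorems (9) and (18) and Lemma (17). ■

## 5. Dependence of the Order on the System

Theorem (20c) provides one deterministic method that has some order greater than one on every solvable analytic system. At nonsingular zeros, Newton's method has the same order for all systems. We now show that this stronger property cannot be extended to singular zeros, whatever memory and computation are allowed.

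Perturbing a function without changing earlier evaluations is a classical device; see [Brent, Winograd & Wolfe, 1973]. Here we arrange that the second equation reveals nothing near the zero until the first has been solved there to very high accuracy.

**(22) Theorem** Let $\nu\ge1$ be an integer and let $\rho>1$. Consider any deterministic method that generates points $z_1,z_2,\dots\in\mathbb R^2$, each determined by the derivatives of $f$ of orders $0,\dots,\nu-1$ at the preceding points. Then there is an analytic $f:\mathbb R^2\to\mathbb R^2$ with exactly one zero $z^*$, at which $J$ has rank one, such that

$$\|z_k-z^*\|\ge\exp(-\rho^k)\qquad\text{for all large }k.$$

*Proof.* It suffices to treat evaluation points $z_k=(x_k,y_k)$ in $[-1,1]^2$, and to construct $f$ analytic near this square with exactly one zero in it, an interior one. Composition with $(\tanh,\tanh)$ then gives the statement on $\mathbb R^2$, because this map does not increase distances.

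We take

$$f(x,y)=\big(u(x,y),\ \ v(y)^N+w(x,y)\,u(x,y)\big).$$

Initially $u=x$, $v=y$ and $w=0$. We change these real polynomials while the method runs, always preserving the answers already given.

Norms of polynomials will be suprema over the complex polydisc $|x|,|y|\le2$. The changes in each of $u$, $v$, $w$ will have total norm at most $1/10$. By Cauchy's estimates, the following statements then hold at every stage and in the limit:

- $u$ has Lipschitz constant $2$ on the square and is strictly increasing in $x$;
- $|v'|\le2$ for complex $|y|\le1$, and $v$ has exactly one zero $y^*$ in $[-1,1]$;
- $f$ has exactly one zero $(x^*,y^*)$ in the square, and $|x^*|,|y^*|\le1/10$.

For $N\ge2$, the Jacobian at this zero has rank one.

Choose an integer $L$ so large that $\Lambda=8\nu^2L^2$ satisfies $\Lambda^{1/L}<\rho$. Put

$$N=\nu L+2\nu L(4\nu L)^L+2,\qquad\delta_{i+1}=\delta_i^\Lambda.$$

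Here $\delta_1>0$ is sufficiently small in terms of $\nu$ and $L$; in particular, $L\sum_i\delta_i\le1/10$. The $O$-constants below depend only on $\nu$ and $L$.

Divide the evaluations into rounds of $L$. At the start of round $i$, write $\delta=\delta_i$ and

$$P(y)=\prod\Big(\frac{y-y_k}3\Big)^\nu,$$

where the product runs over the points of all earlier rounds. We maintain

$$(23)\qquad |P(y^*)|\ge2\delta,$$

which holds initially because $P=1$. Since $\|P\|\le1$, we have $|P'|\le1$ for $|y|\le1$. Thus (23) implies $|P(y)|\ge\delta$ for $|y-y^*|\le\delta$.

*During the round.* Number its points $z_1,\dots,z_L$. Call $z_k$ *near* if

$$|y_k-y^*|\le\Big(1-\frac{k}{2L}\Big)\delta,$$

and *far* otherwise. A far point has $|y_k-y^*|>\delta/2$. It also lies more than $\delta/(2L)$ from every later near point.

Let $\epsilon_0=\delta^2$ and $\epsilon_k=\epsilon_{k-1}^{4\nu L}$. Before answering at a near point $z_k$, we ensure that $|u(z_k)|\ge\epsilon_k$.

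If $z_k$ lies within $\epsilon_{k-1}/4$ of an earlier point of this round, then that point is near. In this case $|u(z_k)|\ge\epsilon_{k-1}/2$, and no change is needed.

Otherwise, consider

$$W(x,y)=P(y)\prod_{l<k}\Big(\frac{(x-x_l)^2+(y-y_l)^2}{18}\Big)^\nu.$$

This polynomial has norm at most $1$ and vanishes to order at least $\nu$ at all earlier points. Moreover,

$$|W(z_k)|\ge\delta\,(\epsilon_{k-1}^2/288)^{\nu L}\ge\delta\,\epsilon_{k-1}^{3\nu L}.$$

Add $\pm\delta W$ to $u$, choosing the sign so that $|u(z_k)|\ge\delta^2\epsilon_{k-1}^{3\nu L}\ge\epsilon_k$. No earlier answer changes. At the end of the round, $|u|\ge\epsilon_L=\delta^{2(4\nu L)^L}$ at every near point.

*Moving the zero.* Form $P_{\rm far}$ and $P_{\rm near}$ from the far and near points in the same way as $P$. For $|y-y^*|\le\delta/4$,

$$|PP_{\rm far}(y)|\ge\delta(\delta/12)^{\nu L}\ge\delta^{2\nu L+1}.$$

Let $d=\delta^{2\nu L+3}$. Choose a real $\tilde y$ within $d$ of $y^*$ and at distance at least $d/(2L)$ from each of $y_1,\dots,y_L$. Put

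$$\tilde v=v+c\,PP_{\rm far},$$

with $c$ chosen so that $\tilde v(\tilde y)=0$. Then $|c|\le2\delta^2\le\delta$.

We must conceal this change at the near points. Write

$$\tilde v^N-v^N=PP_{\rm far}S,\qquad S=c\sum_{l=0}^{N-1}\tilde v^{\,l}v^{N-1-l}.$$

On the complex circle $|y-y^*|=2\delta$ we have $|v|,|\tilde v|\le5\delta$, so $S=O(\delta^N)$ there. Let $R$ be the remainder of $S$ on division by $P_{\rm near}$. By Cauchy's formula, a divided difference of $S$ of order $l$ at the near values $y_k$ is $O(\delta^{N-l})$, even if some of these values coincide. Newton's interpolation formula therefore gives $\|R\|=O(\delta^{N-\nu L})$.

Now put

$$E=\prod_{z_k\ \rm near}\Big(1-\frac{u}{u(z_k)}\Big)^\nu,\qquad\tilde w=w-PP_{\rm far}R\,\frac{1-E}{u}.$$

The quotient $(1-E)/u$ is a polynomial of norm at most $(4/\epsilon_L)^{\nu L}$. By the choice of $N$, $\|\tilde w-w\|=O(\delta^2)$, which is at most $\delta$.

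Replacing $(v,w)$ by $(\tilde v,\tilde w)$ changes the second component of $f$ by

$$PP_{\rm far}\,\big[(S-R)+RE\big].$$

The factor $PP_{\rm far}$ vanishes to order $\nu$ at the far points and at the points of earlier rounds. Both $S-R$ and $E$ vanish to order $\nu$ at the near points. So all answers are preserved.

The polynomial $P$ for the next round has modulus at least

$$\delta\,\big(d/(6L)\big)^{\nu L}\ge\delta^{1+(2\nu L+4)\nu L}\ge2\delta^\Lambda$$

at the new zero $\tilde y$. This restores (23).

*The limit.* In round $i$, each of $u$, $v$, $w$ changes by at most $L\delta_i$. They therefore converge uniformly on the polydisc. The limiting $f$ is analytic near the square and is consistent with every answer.

After round $i$, the zero $y^*$ moves by at most $\sum_{l>i}\delta_l^{2\nu L+3}\le\delta_{i+1}$. By (23), the polynomial $P$ formed from the first $i$ rounds has modulus at least $\delta_{i+1}$ at the final $y^*$. Each of its linear factors has modulus at most one. Hence, in the original numbering, $|y_k-y^*|\ge\delta_{i+1}$ for $k\le iL$. It follows that

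$$\|z_k-z^*\|\ge\exp\big(-\Lambda^{1+k/L}\log(1/\delta_1)\big).$$

Since $\Lambda^{1/L}<\rho$, the theorem is proved. ■

A method may also report an estimate after each evaluation. Counting these estimates as evaluation points only doubles $k$, so the theorem applies to them too.

## 6. Practical Implications

A step (15) requires one $n\times n$ linear solve and a least squares calculation costing $O(np^3)$ operations. With forward differences it uses $n+2$ evaluations of $f$ and $J$, including the evaluation for (16). If second derivatives are available, it evaluates at only two points. It requires no rank decision and introduces no new unknowns or equations.

Theorem (18) also allows a fixed depth $p\ge2q$, in which case the order is $2^{1/(16p)}$. With $p=2q$, the guaranteed number of correct digits asymptotically doubles every $32q$ steps. The index $q$ can remain small even when $J$ vanishes entirely and $n$ is large.

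**(24) Theorem** Let $f$ be analytic, with $f(\bar x+\xi)=F(\xi)+O(\|\xi\|^{d+1})$, where $F$ is a homogeneous polynomial map of degree $d\ge1$ with no nonzero real zero. Then, for almost every center $a$ near $\bar x$, the method with $a_j=a$, $\ell=0$, $p_j=4d-2$ and $T_j\to\infty$ converges to a zero of $f$ with order $2^{1/(64d-32)}$ per step, whatever the values of $m$ and $n$.

*Proof.* Take $\bar x=0$. This zero is isolated, so the ball $K$ in the proof of (20a) can be chosen to contain no other critical point. It suffices to show that, for almost every $a$, each branch with limit $0$ has index at most $2d-1$.

Let $\Gamma=\nabla(\frac12\|F\|^2)$. Then $g(x)=\Gamma(x)+O(\|x\|^{2d})$. Euler's identity $x^T\Gamma(x)=d\|F(x)\|^2$ gives $\|\Gamma(x)\|\ge c\|x\|^{2d-1}$ for some $c>0$.

Put $s=e^{-t/(2d-1)}$. On a branch with limit $0$ we have $g(y)=O(s^{2d-1})$. Hence $\xi=y/s$ is bounded, and by (10) it has a limit. It satisfies

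$$s^{1-2d}g(s\xi)+s\xi-a=0.$$

This equation is analytic in $(s,\xi)$ and reduces to $\Gamma(\xi)=a$ at $s=0$. By Sard's theorem, almost every $a$ is a regular value of $\Gamma$. For such $a$, the implicit function theorem shows that $\xi$ is analytic in $s$. The index therefore divides $2d-1$. ■

Our theorems do not bound the work done before the final run. The descent may be slow, and the choice of centers in (20c) is an exhaustive search. The first test in (16) calls for increasing precision as $t$ grows. The numerical exponents were chosen to simplify the proofs, and we report no numerical experiments. Theorems (20) and (22) show that some order greater than one is always attainable and that no such order is attainable for all systems by a deterministic method. The best order for a given type of singularity remains to be determined.
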